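# Finding and Certifying the Strongest Adversarial Examples in Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies a radius within which a classifier has no adversarial examples, but this radius can be far below the true one. We determine how much computation is needed to close the gap. Let $t$ be the largest Euclidean length of an allowed perturbation, in units of the noise level, and let $\varepsilon$ be the tolerated error in class probability. For every base classifier and every convex threat set, projected stochastic gradient ascent with correlated noise samples finds a globally $\varepsilon$-optimal attack within $\exp(O(t^4/\varepsilon^2))$ restarts, in any dimension $d$. This gives an $\varepsilon$-tight certificate. Under Gap-ETH, the exponent is optimal for every $\ell_p$ threat with $2<p\le\infty$, even among algorithms that can read the classifier. For the $\ell_2$ threat, a second-order method lowers the exponent to $t^3/\varepsilon$ times a logarithm, which is nearly optimal if tensor PCA is exponentially hard. For fixed small $\varepsilon$, polynomially many queries suffice up to $t\asymp(\log d)^{1/2}$. Under these hypotheses, polynomial time stops at $t=(\log d)^{1/3+o(1)}$ for $\ell_2$ and at $t\asymp(\log d)^{1/4}$ for $\ell_\infty$.

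## 1 Introduction

Neural network classifiers can be made to fail by very small changes of their inputs (Szegedy et al., 2014). The standard way to search for such adversarial examples is projected gradient ascent with random restarts (Madry et al., 2018). A failed search proves nothing, and many defenses that survived one attack were broken by the next (Athalye et al., 2018). Exact verification is conclusive, but it is NP-hard for ReLU networks (Katz et al., 2017).

Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) gives certificates for networks of any size. It replaces a base classifier by its majority vote under Gaussian noise of level $\sigma$. If the winning class has vote share $\pi>1/2$, the prediction cannot change within distance $\sigma\Phi^{-1}(\pi)$, where $\Phi$ is the standard normal distribution function. This bound can be arbitrarily loose. If two classes occupy very thin alternating stripes in proportion $60:40$, the smoothed classifier is constant, yet the certified radius is about $\sigma/4$.

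Mohapatra et al. (2020) showed that the derivatives of all orders of the vote share determine the exact robust region, and they developed certificates that use the first derivative. Levine et al. (2020) proved that the gradient norm gives only a limited improvement, and asked what other information about the classifier can be used efficiently. Can the true robustness of a smoothed classifier be computed efficiently? This requires the global maximum of a nonconcave function of $d$ variables, so it is not enough to bound the number of samples.

In this paper, we answer the question with algorithms and conditional lower bounds. A small change to the usual gradient attack gives each run a dimension-free probability of reaching the global optimum. For $\ell_p$ threats with $p>2$, the resulting running time is optimal up to the constant in its exponent. Euclidean balls admit a faster algorithm, and we give a nearly matching lower bound for them too. In both cases there is a range of radii where polynomially many queries determine the robustness, but polynomial time does not suffice to compute it.

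Section 2 defines the problem and derives the two algorithms. Section 3 constructs hard classifiers and locates the radii reachable in polynomial time. Section 4 compares the results with earlier work. The remaining proofs are in the Appendix.

## 2 Running Time Analysis of Optimal Attacks on Gaussian-Smoothed Classifiers

We begin by defining optimal attacks and tight certificates. We then describe a way to bound the success rate of a random search from below, and apply it to two searches.

### 2.1 Definition of Optimal Attacks and Tight Certificates

Throughout, $Z$ is a standard Gaussian vector, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_F$ is the Frobenius norm of a matrix or tensor. We write $\Pi_K$ for Euclidean projection onto $K$. For a measurable $f:\mathbb R^d\to[0,1]$ and a compact convex *threat set* $K\ni0$, let
$$
F(v)=\mathbb E f(v+Z),\qquad V=\max_{v\in K}F(v).
$$

For a binary classifier and an input $x$, take $f(z)$ to be the probability that the base classifier outputs the wrong label at $x+\sigma z$. The smoothed classifier is then robust on $x+\sigma K$ exactly when $V<1/2$, with ties counted as failures. With more classes, we treat each wrong class $i$ separately and take $f=(1+f_i-f_{\rm true})/2$, where $f_i$ is the probability of output $i$.

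**Definition 1.** An *$\varepsilon$-optimal attack* is a point $v\in K$ with $F(v)\ge V-\varepsilon$. An *$\varepsilon$-tight certificate* is a number $\widehat V$ with $V\le\widehat V\le V+\varepsilon$.

Thus $\widehat V<1/2$ proves robustness, and this test succeeds whenever $V<1/2-\varepsilon$.

We assume that $0<\varepsilon\le1/2$ and that $K$ lies in the Euclidean ball of radius $t\ge1$. A smaller radius reduces to $t=1$, because the smoothing of $z\mapsto\mathbb Ef(tz+\sqrt{1-t^2}Z)$ is $F(tv)$. For $p\ge2$, the largest $\ell_p$ ball inside the Euclidean ball of radius $t$ is
$$
K_p(t)=\{v:\|v\|_p\le t\,d^{1/p-1/2}\}.
$$

Our algorithms use $f$ only through queries. A query at $z$ returns an independent value in $[0,1]$ with mean $f(z)$. Running time counts queries, random draws and real arithmetic operations. Eigendecompositions and projections onto $K$ are charged polynomial cost.

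### 2.2 The Guided Runs

We split the noise into two halves. Put $h(x)=\mathbb Ef(x+Z/\sqrt2)$, so that $F(v)=\mathbb Eh(v+Z/\sqrt2)$. The following standard bounds are proved in Appendix 5.1.

**Lemma 1.** *At every point,*
$$
|\nabla F|\le\tfrac12,\qquad \|\nabla^2F\|_F\le1,\qquad \|\nabla^jh\|_F\le2^{j-1}\quad(j=1,2,3).
$$
*There are unbiased estimates $\widehat\nabla h(x)$ and $\widehat\nabla^2h(x)$ of $\nabla h(x)$ and $\nabla^2h(x)$, the second one symmetric, each with mean squared error at most $1$. They use $2d$ and $8d^2$ queries respectively.*

Suppose that a random search has law $\mathbb P$. We compare it with a *guided run*, with law $\mathbb P^*$, in which the Gaussian draws are moved toward an optimum. The guided run appears only in the analysis. For any event $\mathcal E$, the data processing inequality for relative entropy gives
$$
\mathrm{KL}(\mathbb P^*\|\mathbb P)\ge\mathbb P^*(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}-\log2.
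$$
Hence
$$
\mathbb P^*(\mathcal E)\ge\tfrac12\quad\Longrightarrow\quad
\mathbb P(\mathcal E)\ge\tfrac14\exp\big(-2\,\mathrm{KL}(\mathbb P^*\|\mathbb P)\big).\tag{1}
$$

A lower bound on the success rate also gives a certificate. Suppose that one run lists points of $K$, and that the list contains an $\varepsilon$-optimal attack with probability at least $a$. Make $\lceil a^{-1}\log(2/\delta)\rceil$ runs. Estimate $F$ within $\varepsilon$ at all $n$ listed points, using $O(\varepsilon^{-2}\log(2n/\delta))$ fresh queries for each. With probability at least $1-\delta$, the point with the largest estimate is $3\varepsilon$-optimal, and that estimate plus $2\varepsilon$ is a $3\varepsilon$-tight certificate. It therefore suffices to bound the success rate of one run.

### 2.3 Success Rates for Convex and Euclidean Threat Sets

**Convex Threat Sets.** Let $T=\lceil8t^2/\varepsilon^2\rceil$ and $v_1=0$. For $k=1,\dots,T$, set
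$$
z_k\sim N(v_k,I/2),\qquad g_k=\widehat\nabla h(z_k),\qquad
v_{k+1}=\Pi_K\Big(v_k+\frac\varepsilon4g_k\Big).\tag{2}
$$
Given the past, $g_k$ has mean $\nabla F(v_k)$, so (2) is projected stochastic gradient ascent. Each query point has the usual law $N(v_k,I)$. The only change is that the queries in one batch share half of their noise.

Let $v^*$ maximize $F$ on $K$. In the guided run, draw $s_k$ uniformly from $[0,1]$ and take
$$
z_k\sim N\big(v_k+s_k(v^*-v_k),\,I/2\big).
$$
Everything else is unchanged. Given the past,
$$
\mathbb E^*\langle g_k,v^*-v_k\rangle
=\int_0^1\big\langle\nabla F(v_k+s(v^*-v_k)),\,v^*-v_k\big\rangle\,ds
=V-F(v_k).\tag{3}
$$
Identity (3) takes the place of concavity in the regret argument of Zinkevich (2003). Since projection does not increase distances,
$$
|v_{k+1}-v^*|^2\le|v_k-v^*|^2-\frac\varepsilon2\langle g_k,v^*-v_k\rangle+\frac{\varepsilon^2}{16}|g_k|^2.
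$$
Lemma 1 gives $\mathbb E^*|g_k|^2\le2$. Summing over $k$ and using (3),
$$
\mathbb E^*\,\frac1T\sum_{k=1}^T\big(V-F(v_k)\big)\le\frac{2t^2}{\varepsilon T}+\frac\varepsilon4\le\frac\varepsilon2.
$$
Every summand is nonnegative. By Markov's inequality, the guided run contains an $\varepsilon$-optimal attack with probability at least $1/2$.

To compare the two laws, let the actual run also draw the $s_k$ and ignore them. Then only the conditional laws of the $z_k$ differ. The chain rule gives
$$
\mathrm{KL}(\mathbb P^*\|\mathbb P)=\sum_{k=1}^T\mathbb E^*\big[s_k^2|v^*-v_k|^2\big]\le\frac{4t^2T}3\le\frac{12t^4}{\varepsilon^2}.
$$
Together with (1), this proves the following theorem.

**Theorem 1.** *For every $d$, every $f$ and every convex threat set of radius at most $t$, one run of (2) contains an $\varepsilon$-optimal attack with probability at least*
$$
\tfrac14\exp(-24\,t^4/\varepsilon^2).
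$$
*An $\varepsilon$-optimal attack and an $\varepsilon$-tight certificate can be computed with probability $1-\delta$ in time*
$$
\mathrm{poly}\big(d,\log(1/\delta)\big)\cdot\exp\big(O(t^4/\varepsilon^2)\big).
$$

**Euclidean Balls.** Section 3 shows that quadratic functions already force the exponent $t^4/\varepsilon^2$ on a cube. On a Euclidean ball, quadratic functions are easy to maximize, so a Newton step should help. The obstacle is that the Newton equation at an optimal attack may be nearly singular in very many directions. We remove it by optimizing over Gaussian distributions of attacks.

Let $K=K_2(t)$, and put
$$
\alpha=\frac\varepsilon t,\qquad\kappa=\frac\varepsilon{t^2},\qquad
B=\frac{t^3}\varepsilon=\frac{t^2}\alpha=\frac\alpha{\kappa^2}.
$$
Define the convex sets
$$
\mathcal S=\{\Sigma:0\preceq\Sigma\preceq\alpha I\},\qquad
\mathcal D=\{(\mu,\Sigma):\Sigma\in\mathcal S,\ |\mu|^2+\operatorname{tr}\Sigma\le t^2\}.
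$$
Let $G(\mu,\Sigma)$ be the mean of $F$ under $N(\mu,\Sigma)$. It is also the mean of $h$ under $N(\mu,\Sigma+I/2)$. Hence it is smooth near $\mathcal D$ and satisfies the heat equation $\nabla_\Sigma G=\frac12\nabla_\mu^2G$.

Fix a maximizer $(\mu^*,\Sigma^*)$ over $\mathcal D$ of
$$
G(\mu,\Sigma)-\frac{3\kappa}2|\mu|^2-\frac1{4t}\|\Sigma\|_F^2.\tag{4}
$$
Comparison with the pair $(v^*,0)$ gives
$$
G(\mu^*,\Sigma^*)\ge V-\tfrac32\varepsilon.\tag{5}
$$

The pair $(\mu^*,\Sigma^*)$ also maximizes over $\mathcal D$ the linearization of (4) at that pair. The constraint $|\mu|^2+\operatorname{tr}\Sigma\le t^2$ is strict at $(0,0)$, so it has a Lagrange multiplier $\lambda/2\ge0$. With $H=\nabla^2_\mu G(\mu^*,\Sigma^*)$, the optimality conditions are
$$
\nabla_\mu G(\mu^*,\Sigma^*)=(\lambda+3\kappa)\mu^*,\qquad
\Sigma^*=\Pi_{\mathcal S}\big(t(H-\lambda I)\big).\tag{6}
$$
Here $\Pi_{\mathcal S}$ clips the eigenvalues to $[0,\alpha]$. We have $\lambda\le1$. Otherwise Lemma 1 and (6) would give $\Sigma^*=0$ and $|\mu^*|<1$, so the constraint would be slack and $\lambda$ would be zero.

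By (6), each eigenvalue of $H-\lambda I$ that is at least $\kappa$ contributes $\alpha$ to $\operatorname{tr}\Sigma^*\le t^2$. Therefore
$$
H-\lambda I\text{ has at most }B\text{ eigenvalues in }[\kappa,\infty).\tag{7}
$$
The Newton matrix $(\lambda+3\kappa)I-H$ is thus well conditioned outside at most $B$ directions. We will solve for $\mu^*$ outside these directions and guess it inside them.

Call a pair $(\mu,\Sigma)$ *$r$-close* if
$$
\Sigma\in\mathcal S,\qquad|\mu-\mu^*|\le r,\qquad\|\Sigma-\Sigma^*\|_F\le\sqrt\alpha\,r.
$$
The pair $(0,0)$ is $t$-close, because $\|\Sigma^*\|_F^2\le\alpha t^2$. Given a pair $(\mu,\Sigma)$, a radius $r\in[\varepsilon,t]$ and a guess $\hat\lambda$, one *round* proceeds as follows. Its parameters are $c_0=1/108$, $\rho=c_0r/\sqrt B$ and $m=\lceil(c_0\kappa r)^{-2}\rceil$.

1. Independently draw $y,y'\sim N(\mu,\rho^2I)$ and $w_j,w_j'\sim N\big(0,\Sigma+(\frac12-\rho^2)I\big)$ for $j\le m$.
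2. Using independent derivative estimates, compute
$$
\hat g=\frac1m\sum_j\widehat\nabla h(y+w_j),\qquad
\widehat H=\frac1m\sum_j\widehat\nabla^2h(y'+w_j').
$$
Put $A=\widehat H-\hat\lambda I$ and $b=\hat g-\widehat Hy$.
3. Let $E$ be the span of the eigenvectors of $A$ with eigenvalue greater than $2\kappa$. Solve $(3\kappa I-A)\mu_\perp=\Pi_{E^\perp}b$ for $\mu_\perp\in E^\perp$. Draw $\mu_E$ uniformly from the ball in $E$ with center $\Pi_E\mu$ and radius $2r$.
4. Return the pair $\big(\mu_\perp+\mu_E,\ \Pi_{\mathcal S}(tA)\big)$.

In the guided run, $y$ is a noisy observation of $\mu^*$, and this noise causes an error of order $\rho$ in $\hat g$. Subtracting $\widehat Hy$ reduces that error to order $\rho^2$. This cancellation is the source of the improved exponent. The next two lemmas are proved in Appendices 5.2 and 5.3.

**Lemma 2.** *Let $\tau=c_0\kappa\varepsilon/(t\sqrt d)$. If $(\mu,\Sigma)$ is $r$-close and $|\hat\lambda-\lambda|\le\tau$, then one round returns an $(r/2)$-close pair with probability at least $e^{-CB}$, where $C$ is an absolute constant.*

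**Lemma 3.** *Let $(\mu,\Sigma)\in\mathcal D$ and $X\sim N(\mu,\Sigma)$. Put $\bar X=X/|X|$, with $\bar X=0$ if $X=0$. Then*
$$
\mathbb E\max_{0\le s\le t}F(s\bar X)\ge G(\mu,\Sigma)-4\alpha.
$$

A full run draws $\hat\lambda$ uniformly from $[0,1]$ and starts from $(0,0)$. It performs $J=\lceil\log_2(t/\varepsilon)\rceil$ rounds, with $r=t,t/2,\dots$. By Lemma 2, the last pair is $\varepsilon$-close with probability at least $\tau e^{-CBJ}$. Condition on this event.

The run then projects the last pair onto $\mathcal D$, which takes an eigendecomposition and a search for one multiplier. The projected pair $(\mu,\Sigma)$ is within Euclidean distance $\sqrt2\,\varepsilon$ of $(\mu^*,\Sigma^*)$. By Lemma 1, $G$ is $(1/\sqrt2)$-Lipschitz on $\mathcal D$. Hence (5) gives $G(\mu,\Sigma)\ge V-\frac52\varepsilon$.

Finally, the run draws $X\sim N(\mu,\Sigma)$ and a uniform $s\in[0,t]$, and outputs $s\bar X\in K$. By Lemma 3, the nonnegative variable $V-\max_sF(s\bar X)$ has mean at most $\frac{13}2\varepsilon$. It is therefore at most $13\varepsilon$ with probability at least $1/2$. The drawn $s$ is within $\varepsilon$ of a maximizer with probability at least $\varepsilon/t$.

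One run thus takes time $\mathrm{poly}(d,t/\varepsilon)$ and returns a $14\varepsilon$-optimal attack with probability at least $\tau e^{-CBJ}\varepsilon/(2t)$. Rescaling $\varepsilon$ gives the second theorem.

**Theorem 2.** *For every $d$, every $f$ and $K=K_2(t)$, an $\varepsilon$-optimal attack and an $\varepsilon$-tight certificate can be computed with probability $1-\delta$ in time*
$$
\mathrm{poly}\big(d,\log(1/\delta)\big)\cdot\exp\Big(O\Big(\frac{t^3}\varepsilon\log\frac t\varepsilon\Big)\Big).
$$

## 3 Hard Classifiers and Analysis of the Certifiable Radius

### 3.1 Lower Bounds on the Running Time

**Settings.** We prove lower bounds for estimating $V$ within $\varepsilon$. They apply to certificates, and also to attacks, since the value of a given attack is easy to estimate. The algorithm may be randomized and is given an explicit formula for $f$. We use two unproved hardness hypotheses.

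The first is the randomized Gap Exponential Time Hypothesis, or *Gap-ETH* (Dinur, 2016; Manurangsi and Raghavendra, 2017). It concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It says that time $2^{\Omega(n)}$ is needed to distinguish satisfiable formulas from those in which every assignment violates a certain constant fraction of the clauses.

For a graph with $N$ vertices and degrees at most $D$, let $M$ be its adjacency matrix multiplied by $-1/D$. Then $\|M\|_{\rm op}\le1$, and
$$
\mathrm{opt}=\max_{s\in\{\pm1\}^N}\frac{s^\top Ms}N\in[0,1]
$$
is an affine function of the size of the maximum cut. By the linear-size reductions of Papadimitriou and Yannakakis (1991), Gap-ETH gives constants $D$ and $\gamma\in(0,1)$ for which estimating $\mathrm{opt}$ within $\gamma$ needs time $2^{\Omega(N)}$. We call this task *Max-Cut of size $N$*.

The second hypothesis concerns *tensor PCA of size $N$* (Richard and Montanari, 2014). Let $W$ be an $N\times N\times N$ array of independent standard Gaussians, and let $u$ be uniform on $\{\pm N^{-1/2}\}^N$. The task is to distinguish $Y=W$ from $Y=W+10\sqrt N\,u^{\otimes3}$ with vanishing error. The *tensor PCA hypothesis* says that time $\exp(N^{1-\beta})$ does not suffice, for any fixed $\beta>0$. It is the prediction of the low-degree method at this signal strength (Kunisky et al., 2019).

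**The $\ell_p$ Threats with $p>2$.** We first pass from sign vectors to the $\ell_p$ ball. For $2<p<\infty$, there is $c_p>0$ such that
$$
a^p\ge1+\tfrac p2(a^2-1)+c_p(a-1)^2\qquad(a\ge0).
$$
Indeed, the ratio of $a^p-1-\frac p2(a^2-1)$ to $(a-1)^2$ is positive for $a\ne1$ by strict convexity. It tends to $p(p-2)/2$ at $1$ and to infinity at infinity.

Let $\|x\|_p\le N^{1/p}$, let $s$ be a sign vector of $x$, and put $\eta=|x-s|/\sqrt N$. Averaging the inequality over $a=|x_i|$ gives
$$
1-|x|^2/N\ge\eta^2/C_p,\qquad C_p=p/(2c_p).
$$
This also holds for $p=\infty$ with $C_\infty=C_4$. For $\Lambda>0$, define $q(x)=x^\top(M+\Lambda I)x/N$. Since $|x^\top Mx-s^\top Ms|\le2\eta N$,
$$
q(x)\le q(s)+2\eta-\Lambda\eta^2/C_p\le q(s)+C_p/\Lambda.
$$
With $\Lambda=2C_p/\gamma$, we obtain
$$
0\le\max_{\|x\|_p\le N^{1/p}}q(x)-\Lambda-\mathrm{opt}\le\gamma/2.\tag{8}
$$

Next we embed $q$ in a classifier on $\mathbb R^d$, for any $d\ge N$. Choose $N$ disjoint blocks of $k=\lfloor d/N\rfloor$ coordinates. Let $U:\mathbb R^d\to\mathbb R^N$ sum each block and divide by $\sqrt k$. Then $UZ$ is standard Gaussian. By Hölder's inequality, with equality for vectors that are constant on blocks,
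$$
UK_p(t)=\big\{t_1x/\sqrt N:\|x\|_p\le N^{1/p}\big\},\qquad
t_1=t(kN/d)^{1/2-1/p}\ge t/\sqrt2.
$$
For $0<\theta\le1$, define
$$
Q=\frac{\theta(M+\Lambda I)}{(1+\Lambda)t_1^2},\qquad
\chi=\mathbb Ee^{iZ^\top QZ},\qquad
f(z)=\frac12+\frac12\sin\big((Uz)^\top Q(Uz)-\arg\chi\big).
$$
For a scalar standard Gaussian $\xi$ and real $a,u$, we have
$$
\mathbb Ee^{ia(u+\xi)^2}=(1-2ia)^{-1/2}\exp\big(iau^2/(1-2ia)\big).
$$
Applying this in an eigenbasis of $Q$ gives, with $u=Uv$,
$$
F(v)=\frac12+\frac{|\chi|}2\operatorname{Im}e^{i\zeta},\qquad
\zeta=u^\top Q(I-2iQ)^{-1}u.
$$
It also gives a product formula for $\chi$, from which $|\chi|\ge\exp(-\|Q\|_F^2)$. If $N\le t^4/(4\theta^2)$, then $\|Q\|_F\le1$ and $|\chi|\ge1/e$.

For $v\in K_p(t)$ we have $|u|\le t_1$, and $\|Q\|_{\rm op}\le\theta/t_1^2$. Hence $|\zeta|\le\theta$ and $|\zeta-u^\top Qu|\le2\theta^2/t_1^2\le4\theta^2$. Also $|e^{i\zeta}-1-i\zeta|\le\theta^2$. Writing $u=t_1x/\sqrt N$, we conclude that
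$$
\Big|\frac{2F(v)-1}{|\chi|}-\frac{\theta\,q(x)}{1+\Lambda}\Big|\le5\theta^2.
$$
An estimate of $V$ within $\varepsilon$ therefore estimates $\max q$ within $(1+\Lambda)(2e\varepsilon/\theta+5\theta)$. Take $\theta=8e(1+\Lambda)\varepsilon/\gamma$. For small $\varepsilon$ the error is at most $\gamma/2$, and (8) then gives $\mathrm{opt}$ within $\gamma$. We have proved the following theorem.

**Theorem 3.** *For each $p\in(2,\infty]$ there are $c,\varepsilon_0>0$ with the following property. Let $t\ge1$ and $\varepsilon\le\varepsilon_0$. Max-Cut of any size $N\le\min(d,\,ct^4/\varepsilon^2)$ reduces in polynomial time to estimating $V$ within $\varepsilon$ on $K_p(t)\subset\mathbb R^d$.*

*Under Gap-ETH, no algorithm for this task runs in time $\mathrm{poly}(d)\exp(o(t^4/\varepsilon^2))$. This remains true when either $t$ or $\varepsilon$ is held fixed.*

**The $\ell_2$ Threat.** On the Euclidean ball we use cubic and quartic polynomials in place of $q$. Write $\bar\varepsilon=\varepsilon\log^8(1/\varepsilon)$. The constructions are in Appendix 5.4.

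**Theorem 4.** *There are $c,\varepsilon_0>0$ such that, for $t\ge1$ and $\varepsilon\le\varepsilon_0$, both of the following reduce in polynomial time to estimating $V$ within $\varepsilon$ on $K_2(t)\subset\mathbb R^d$:*

*(a) tensor PCA of any size $N\le\min(d,\,ct^3/\bar\varepsilon)$;*

*(b) Max-Cut of any size $N\le\min\big(d,\,c(t^4/\bar\varepsilon)^{2/3}\big)$.*

*In particular, under the tensor PCA hypothesis, no algorithm runs in time $\mathrm{poly}(d)\exp\big((t^3/\varepsilon)^{1-\beta}\big)$ for a fixed $\beta>0$.*

### 3.2 The Radius Reachable in Polynomial Time

These lower bounds do not come from a shortage of information, as a standard importance sampling argument shows. The variable $f(Z)e^{\langle v,Z\rangle-|v|^2/2}$ has mean $F(v)$ and variance at most $e^{t^2}$. The same queries can be used for every $v$. Taking medians of means over an $\varepsilon$-net of $K$, of size at most $(3t/\varepsilon)^d$, estimates $V$ within $\varepsilon$ from
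$$
O\big(d\,e^{t^2}\varepsilon^{-2}\log(t/\varepsilon)\big)
$$
queries. For fixed $\varepsilon$, this is polynomial in $d$ whenever $t=O(\sqrt{\log d})$.

Now suppose that some algorithm runs in polynomial time at radius $t=t(d)$. Given an instance of size $N$, choose the least $d$ for which Theorem 3 or 4 applies to it. If $t(d)$ grows fast enough, then $d=2^{o(N)}$ for Max-Cut, or $d\le\exp(N^{1-\Omega(1)})$ for tensor PCA. This contradicts the corresponding hypothesis. Together with Theorems 1 and 2, we get the following thresholds.

**Corollary 1.** *Fix a sufficiently small $\varepsilon>0$, and let $t=t(d)$ be computable in time $\mathrm{poly}(d)$. Then $\varepsilon$-tight certification in time $\mathrm{poly}(d)$ is possible or impossible as follows.*

| Threat | Possible if | Impossible if | Hypothesis for impossibility |
|---|---|---|---|
| $\ell_p$, $2<p\le\infty$ | $t=O\big((\log d)^{1/4}\big)$ | $t/(\log d)^{1/4}\to\infty$ | Gap-ETH |
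| $\ell_2$ | $t=O\big((\log d/\log\log d)^{1/3}\big)$ | $t\ge(\log d)^{1/3+\beta}$ for a fixed $\beta>0$ | tensor PCA |
| $\ell_2$ | as above | $t/(\log d)^{3/8}\to\infty$ | Gap-ETH |

Since $3/8<1/2$, Gap-ETH alone separates running time from query complexity for every $p\ge2$. In the original units, the $\ell_\infty$ threshold is a perturbation of order $\sigma(\log d)^{1/4}/\sqrt d$ per coordinate.

## 4 Discussions and Conclusions

We have shown that the robustness of any Gaussian-smoothed classifier can be computed in time polynomial in the dimension, at any fixed radius and accuracy. We have also determined, under standard hardness hypotheses, how the cost grows with the radius and the accuracy for $\ell_p$ threats with $p\ge2$.

The closest work on certification is that of Mohapatra et al. (2020) and Levine et al. (2020). Ettedgui et al. (2022) showed that probing the classifier with several noise distributions can approximate the optimal certificate. These papers study which information determines a certificate. To our knowledge, no earlier work gives a polynomial-time tight certificate for arbitrary base classifiers and convex threat sets, or a matching bound on the running time. Blum et al. (2020), Kumar et al. (2020) and Yang et al. (2020) proved barriers for $\ell_\infty$ certificates based on class probabilities alone. Theorem 3 is conditional and concerns Gaussian noise only, but it covers every certification method.

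Salman et al. (2019) attack smoothed classifiers by projected gradient ascent, and they also propose the form of gradient estimator used in Lemma 1. Madry et al. (2018) argued from experiments that projected gradient ascent with restarts is essentially the strongest first-order attack. For smoothed classifiers and $p>2$, Theorems 1 and 3 give a worst-case counterpart: under Gap-ETH, no attack of any kind has an exponent of smaller order than (2).

On the algorithmic side, De, Mossel and Neeman (2021) estimate the best correlation of a bounded function with smooth low-dimensional functions, using a dimension-free number of queries. Since $F(v)$ is the correlation of $f$ with $e^{\langle v,z\rangle-|v|^2/2}$, their approach is relevant here. It searches a net in a subspace whose dimension is polynomial in the inverse accuracy. Truncating and rescaling the exponential costs a factor $e^{\Omega(t^2)}$ in accuracy, so a direct application is doubly exponential in $t^2$.

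Several ingredients of our proofs have precedents. Guessing a little information about an optimum is the principle of exhaustive sampling (Arora et al., 1995). Khot and Naor (2008) use the chance that a random vector is correlated with an optimum. Optimizing over the mean and covariance of a Gaussian is standard in variational inference (Opper and Archambeau, 2009). The steps specific to this paper are the guided identity (3), the regularized program (4) with its spectral bound (7), and the Newton round.

The constants in our exponents are large, so the theorems describe how the cost scales and do not give practical restart counts. For $\ell_2$, logarithmic factors remain, and the nearly matching lower bound rests on an average-case hypothesis. For $p<2$, Theorem 1 applies, but we do not determine the optimal exponent.

## 5 Appendix

We use the Gaussian Poincaré inequality: if $X\sim N(\mu,\Sigma)$ and $\varphi$ is Lipschitz, then $\operatorname{Var}\varphi(X)\le\|\Sigma\|_{\rm op}\,\mathbb E|\nabla\varphi(X)|^2$. For vector and matrix functions we apply it to each entry and sum.

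### 5.1 Proof of Lemma 1

Let $F_a(x)=\mathbb Ef(x+\sqrt aZ)$. For a multi-index $\nu$, let $\mathrm{He}_\nu$ be the product Hermite polynomial. These polynomials are orthogonal, with $\mathbb E\,\mathrm{He}_\nu(Z)^2=\nu!$. Differentiating the Gaussian density gives
$$
\partial^\nu F_a(x)=a^{-|\nu|/2}\,\mathbb E\big[f(x+\sqrt aZ)\,\mathrm{He}_\nu(Z)\big].
$$
For $j\ge1$, Bessel's inequality yields
$$
\|\nabla^jF_a(x)\|_F^2=\sum_{|\nu|=j}\frac{j!}{\nu!}\big(\partial^\nu F_a(x)\big)^2
\le\frac{j!}{a^j}\operatorname{Var}f(x+\sqrt aZ)\le\frac{j!}{4a^j}.
$$
The derivative bounds follow with $a=1$ and $a=1/2$.

Let $\ell$ be the answer to a query at $x+Z/\sqrt2$. By the same formula, $\sqrt2\,\ell Z$ is unbiased for $\nabla h(x)$, and $2\ell(ZZ^\top-I)$ is unbiased for $\nabla^2h(x)$. Their second moments are at most $2d$ and $4d(d+1)\le8d^2$. Averaging $2d$ and $8d^2$ independent copies gives the estimates. ∎

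### 5.2 Proof of Lemma 2

The definitions and $\varepsilon\le r\le t$ imply
$$
m^{-1/2}\le c_0\kappa r\le\rho,\qquad
\rho^2\le c_0^2\kappa r\le c_0^2\alpha\le\tfrac14,\qquad
t\rho=c_0\sqrt\alpha\,r.\tag{9}
$$
In the guided run, step 1 uses $(\mu^*,\Sigma^*)$ in place of $(\mu,\Sigma)$. We compare the two laws of steps 1 and 2.

**The relative entropy.** The draws $y,y'$ contribute at most $r^2/\rho^2=B/c_0^2$. For centered Gaussians with covariances $C_1,C_2\succeq I/4$, the sum of the relative entropies in the two directions is
$$
\tfrac12\operatorname{tr}\big[(C_1-C_2)C_2^{-1}(C_1-C_2)C_1^{-1}\big]\le8\|C_1-C_2\|_F^2.
$$
Since $m\le2(c_0\kappa r)^{-2}$, the $2m$ draws $w_j,w_j'$ contribute at most $16m\alpha r^2\le32B/c_0^2$. Given the draws, step 2 has the same law in both runs. Thus
$$
\mathrm{KL}(\mathbb P^*\|\mathbb P)\le33B/c_0^2.\tag{10}
$$

**The errors in the guided run.** Write $\|\cdot\|_*$ for the root mean square under $\mathbb P^*$ of the Euclidean or Frobenius norm. Let $\phi(x)=\mathbb E^*h(x+w_1)$. This function obeys the same derivative bounds as $h$. Since $y+w_1\sim N(\mu^*,\Sigma^*+I/2)$, equation (6) gives
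$$
\mathbb E^*\nabla\phi(y)=(\lambda+3\kappa)\mu^*,\qquad\mathbb E^*\nabla^2\phi(y)=H.
$$
Apply the Poincaré inequality first to $\nabla^2\phi(y)$, and then to $\nabla\phi(y)-H(y-\mu^*)$, whose Jacobian is $\nabla^2\phi(y)-H$. We get
$$
\|\nabla^2\phi(y)-H\|_*\le4\rho,\qquad
\|\nabla\phi(y)-H(y-\mu^*)-(\lambda+3\kappa)\mu^*\|_*\le4\rho^2.
$$

Given $y$ and $y'$, the summands of $\hat g$ and $\widehat H$ are independent, with second moments at most $2$ and $5$. By (9),
$$
\|\hat g-\nabla\phi(y)\|_*\le2c_0\kappa r,\qquad
\|\widehat H-\nabla^2\phi(y')\|_*\le3\rho.
$$
In particular, $\|\widehat H-H\|_*\le7\rho$. The matrix $\widehat H$ is independent of $y-\mu^*\sim N(0,\rho^2I)$, so
$$
\|(\widehat H-H)(y-\mu^*)\|_*=\rho\,\|\widehat H-H\|_*\le7\rho^2.
$$

The residual of the Newton equation at $\mu^*$ decomposes as
$$
\begin{aligned}
b-\big((\lambda+3\kappa)I-\widehat H\big)\mu^*
={}&\big[\hat g-\nabla\phi(y)\big]-(\widehat H-H)(y-\mu^*)\\
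&+\big[\nabla\phi(y)-H(y-\mu^*)-(\lambda+3\kappa)\mu^*\big].
\end{aligned}
$$
Its root mean square is at most $2c_0\kappa r+11\rho^2\le13c_0\kappa r$. Apply Markov's inequality to the squared norms. With $\mathbb P^*$-probability at least $1/2$, the residual has norm at most $26c_0\kappa r$ and $\|\widehat H-H\|_F\le14\rho$.

The choice of $\tau$ gives $\sqrt d\,\tau\le\rho$ and $\tau|\mu^*|\le c_0\kappa r$. On the event above, therefore,
$$
\|A-(H-\lambda I)\|_F\le15\rho,\qquad
|b-(3\kappa I-A)\mu^*|\le27c_0\kappa r=\kappa r/4.\tag{11}
$$
By (1) and (10), the actual round satisfies (11) with probability at least $\frac14e^{-66B/c_0^2}$.

**The output of the actual round.** Assume (11). Since $\Pi_{\mathcal S}$ does not increase Frobenius distances, (6) and (9) give
$$
\|\Pi_{\mathcal S}(tA)-\Sigma^*\|_F\le15t\rho\le\sqrt\alpha\,r/2.
$$
The Hoffman–Wielandt inequality bounds the Euclidean distance between the ordered spectra of two symmetric matrices by their Frobenius distance. With (7), it gives
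$$
\dim E\le B+(15\rho/\kappa)^2\le B+225c_0^2\,\alpha/\kappa^2\le2B.
$$
The matrix $3\kappa I-A$ preserves $E^\perp$, and its eigenvalues there are at least $\kappa$. Hence (11) gives $|\mu_\perp-\Pi_{E^\perp}\mu^*|\le r/4$.

Finally, the ball in $E$ of radius $r/4$ around $\Pi_E\mu^*$ lies inside the ball from which $\mu_E$ is drawn. So $|\mu_E-\Pi_E\mu^*|\le r/4$ with conditional probability $8^{-\dim E}\ge8^{-2B}$. In that case the output is $(r/2)$-close. Multiplying the two probabilities and using $B\ge1$ proves the lemma. ∎

### 5.3 Proof of Lemma 3

Let $R=\mathbb E|X|\le t$ and $\xi=|X|-R$. Then $\mathbb E\xi=0$, and the Poincaré inequality gives $\mathbb E\xi^2\le\alpha$.

If $R\le1/2$, take $s=\min(|X|,t)$. Since $t\ge1$,
$$
F(X)-F(s\bar X)\le\tfrac12(|X|-t)_+\le\tfrac12(\xi-\tfrac12)_+\le\xi^2.
$$
The claim follows by taking expectations.

If $R>1/2$, then $X\ne0$ almost surely, and we take $s=R$. Since $R\bar X=X-\xi\bar X$, Taylor's theorem gives
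$$
F(X)-F(R\bar X)\le\xi\langle\nabla F(X),\bar X\rangle+\xi^2/2.
$$
The map $\psi(x)=x/\max(|x|,R)$ is $2$-Lipschitz and bounded by $1$, and $|\psi(X)-\bar X|\le2|\xi|$. By Lemma 1, the function $a(x)=\langle\nabla F(x),\psi(x)\rangle$ is $2$-Lipschitz, and
$$
F(X)-F(R\bar X)\le\xi\,a(X)+\tfrac32\xi^2.
$$
The Cauchy–Schwarz and Poincaré inequalities give $\mathbb E[\xi a(X)]=\operatorname{Cov}(\xi,a(X))\le2\alpha$. The expected loss is therefore at most $4\alpha$. ∎

### 5.4 Proof of Theorem 4

We first show how to realize a polynomial approximately as a smoothed classifier. For a polynomial $P$ of degree at most $4$, let $\widetilde P$ be obtained by replacing each monomial $z^\nu$ by $\mathrm{He}_\nu(z)$. Put
$$
S_P(v)=\sum_{j=1}^4\|\nabla^jP(v)\|_F.
$$

**Lemma 4.** *Let $\varepsilon\le e^{-2}$. Suppose that $0\le\max_KP\le1/4$ and that*
$$
S_P(v)\le\frac{1+|P(v)|}{100\log^2(1/\varepsilon)}\qquad\text{for all }v\in K.\tag{12}
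$$
*Let $f$ be $\frac12+\widetilde P$ clipped to $[0,1]$. Then $|V-\frac12-\max_KP|\le\varepsilon$.*

*Proof.* The addition formula for Hermite polynomials gives
$$
\widetilde P(v+Z)=\sum_\nu\frac{\partial^\nu P(v)}{\nu!}\,\mathrm{He}_\nu(Z).
$$
So $R=\widetilde P(v+Z)-P(v)$ has mean zero and $\|R\|_{L^2}\le S_P(v)$. Gaussian hypercontractivity (Janson, 1997) states that $\|R\|_{L^k}\le(k-1)^2\|R\|_{L^2}$ for polynomials of degree at most $4$ and real $k\ge2$. With $k=\log(1/\varepsilon)$, we get $\|R\|_{L^k}\le(1+|P(v)|)/100$.

If $|P(v)|\le1/4$, then
$$
|F(v)-\tfrac12-P(v)|\le\mathbb E(|R|-\tfrac14)_+\le\mathbb E(4|R|)^k\le20^{-k}\le\varepsilon.
$$
If $P(v)<-1/4$, then $\|R\|_{L^2}\le|P(v)|/20$. Except with probability $1/100$, we have $R\le|P(v)|/2$ and hence $f(v+Z)\le3/8$. Thus $F(v)<1/2$. These two cases cover $K$, and a maximizer of $P$ falls in the first. ∎

In both constructions, $f$ depends only on the first $N$ coordinates, so we may work in $\mathbb R^N$.

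**(a) Tensor PCA.** With probability $1-o(1)$, the Gaussian array $W$ has three properties:

- $|W(x,x',x'')|\le4\sqrt N$ for all unit vectors $x,x',x''$;
- each of its three flattenings into an $N\times N^2$ matrix has operator norm at most $2N$;
- $\|W\|_F\le2N^{3/2}$.

The Sudakov–Fernique inequality bounds the means of the first two norms by $3\sqrt N$ and $N+\sqrt N$. The mean of the third is at most $N^{3/2}$. Gaussian concentration then gives all three properties. The planted term adds at most $10\sqrt N$ to each norm.

Set $\theta=3\varepsilon$ and
$$
P(v)=\frac\theta{t^3\sqrt N}\,Y(v,v,v).
$$
The maximum of $P$ on $K_2(t)$ lies in $[0,4\theta]$ without the planted term, and in $[6\theta,14\theta]$ with it. For $|v|\le t$, the three norm bounds give
$$
|\nabla P|\le\frac{C\theta}t,\qquad
\|\nabla^2P\|_F\le\frac{C\theta\sqrt N}{t^2},\qquad
\|\nabla^3P\|_F\le\frac{C\theta N}{t^3}.
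$$
The first bound is at most $3C\varepsilon$, and the third is at most $3Cc/\log^8(1/\varepsilon)$. The second is the geometric mean of the first and third. So Lemma 4 applies when $c$ and $\varepsilon_0$ are small. An estimate of $V$ within $\varepsilon$ gives $\max P$ within $2\varepsilon<\theta$, which distinguishes the two cases.

**(b) Max-Cut.** Put $\Lambda=2/\gamma$, $\theta=4\varepsilon/\gamma$ and $x=\sqrt Nv/t$, so that $K_2(t)$ corresponds to $|x|^2\le N$. Define
$$
P(v)=\frac\theta N\Big[x^\top Mx-\Lambda\sum_i(x_i^2-1)^2\Big].
$$
Let $s$ and $\eta$ be as in Section 3.1. Since $(x_i^2-1)^2\ge(|x_i|-1)^2$, we have $P(v)/\theta\le\mathrm{opt}+2\eta-\Lambda\eta^2$. Sign vectors are feasible, so
$$
\mathrm{opt}\le\max_{K_2(t)}P/\theta\le\mathrm{opt}+\gamma/2.\tag{13}
$$

It remains to check (12). Let $m_4=N^{-1}\sum_ix_i^4$. Then $-P(v)\ge\theta(m_4-2)$, so $\theta m_4\le1+|P(v)|$ once $\theta\le1/2$. Let $C$ denote constants that depend only on $\gamma$. The first four derivatives of the bracket with respect to $x$ have Frobenius norms at most
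$$
C\big(\sqrt N+(Nm_4)^{3/4}\big),\qquad C\big(\sqrt N+(Nm_4)^{1/2}\big),\qquad C\sqrt N,\qquad C\sqrt N.
$$
For the first bound we used $\|x\|_6\le\|x\|_4$.

Put $a=\max(1,\sqrt N/t)$ and $\omega=\theta a^4/\sqrt N$. Each differentiation with respect to $v$ contributes a factor of at most $a$. Therefore
$$
S_P(v)\le C\Big[\omega+\omega^{1/2}(\theta m_4)^{1/2}+\omega^{1/4}(\theta m_4)^{3/4}\Big].
$$
The bound on $N$ gives
$$
\omega\le\max\Big(\theta,\frac{\theta N^{3/2}}{t^4}\Big)
\le\frac4\gamma\max\Big(\varepsilon,\frac{c^{3/2}}{\log^8(1/\varepsilon)}\Big).
$$
For small $c$ and $\varepsilon_0$, it follows that $S_P(v)\le C\omega^{1/4}(1+|P(v)|)$ and that (12) holds. By (13), we also have $0\le\max P\le1/4$.

By Lemma 4, an estimate of $V$ within $\varepsilon$ gives $\max P/\theta$ within $2\varepsilon/\theta=\gamma/2$. By (13), it gives $\mathrm{opt}$ within $\gamma$. ∎
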